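\documentclass[preprint,3p,authoryear,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\operatorname{\mathbb{P}}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{The trade-off between the mean and the variance of a Gaussian maximum, with assignment fields as limiting cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a centered Gaussian field of $N$ variables with unit variances, a large expected maximum forces a small variance of the maximum. We find how far this implication goes.
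For large $N$ and every value of the expected maximum up to the one under independence, the largest possible variance is determined within an additive error of $0.3/\log N$ and within a factor $1.37$.
For fields with a transitive symmetry group, we prove a second inequality, which strengthens a lemma of Mordant and Segers.
It links the average correlation, the variance of the maximum and the normalized expected maximum, and it is asymptotically complete: every triple it allows arises as a limit from assignment problems with independent and identically distributed Gaussian rows.
For the $n\times n$ problem with independent Gaussian costs, the best variance bound that follows from symmetry, average correlation, an upper bound on the size and a lower bound on the mean is shown to be $(1+o(1))\log\log n/(2\log n)$.
A by-product is a central limit theorem for the squared Wasserstein distance between two independent standard Gaussian samples of size $n$ in dimension proportional to $\log n$.
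\end{abstract}

\begin{keyword}
Extremal field \sep Gaussian random field \sep random assignment \sep superconcentration \sep Wasserstein distance
\end{keyword}

\end{frontmatter}

\section{Introduction: outsourcing in a Gaussian field}

The maximum of $N$ jointly Gaussian standard variables obeys two classical bounds: its expectation is at most $\sqrt{2\log N}$ and its variance is at most one. The two bounds cannot both be nearly attained. \citet{chatterjee2008} proved that if the field is \emph{extremal}, meaning that the first bound is asymptotically an equality, then it is \emph{superconcentrated}, meaning that the variance tends to zero; see also \citet[Theorem~8.1]{chatterjee2014}. The implication is useful because a lower bound on the expectation can often be read off from an algorithm. We look for its optimal quantitative form.

\begin{dfn}
\label{dfn:field}
A \emph{standard field} is a centered Gaussian vector $g=(g_u : u\in[N])$, with $[N]=\{1,\ldots,N\}$ and $N\ge2$, whose variables have unit variance. With $r(u,w)=\cov(g_u,g_w)$, put
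\[
M=\max_{u\in[N]}g_u,\qquad m=\E(M),\qquad v=\var(M),\qquad
s^2=\frac1{N^2}\sum_{u,w\in[N]}r(u,w),\qquad \alpha^2=\frac{m^2}{2\log N}.
\]
The field is \emph{homogeneous} if $r$ is invariant under a transitive group of permutations of $[N]$.
\end{dfn}

Our main examples come from the random assignment problem. Let $\Sn$ be the group of permutations of $[n]$.

\begin{dfn}
\label{dfn:assignment}
Let $(c(i,j) : i,j\in[n])$ be a Gaussian matrix with standard Gaussian entries and with independent and identically distributed rows. The associated \emph{assignment field} is
\[
g_u=\frac1{\sqrt n}\sum_{i=1}^n c(i,u(i)),\qquad u\in\Sn.
\]
It is called \emph{classical} if all entries are independent, and its maximum is then denoted by $M_n$.
\end{dfn}

Assignment fields are standard, and they are homogeneous because the rows are exchangeable. \citet{mordant2021} showed by a greedy algorithm that the classical field is extremal and deduced that $\var(M_n)\to0$. They also observed that if the covariance matrix of a standard field has constant row sums, then the average $\bar g$ of the field is independent of the differences $g_u-\bar g$. `Outsourcing' this average gives
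\begin{equation}
\label{eq:MS}
m^2\le 2(1-s^2)\log N\qquad\text{and}\qquad v\ge s^2;
\end{equation}
see their Lemma~2.1 and its proof. For the classical field, $s^2=1/n$. Both $v$ and $1-\alpha^2$ are thus at least $s^2$. We ask what else holds between these three numbers, and how good a variance bound the route through extremality can give.

The closest earlier work concerns tails. \citet[Theorem~1.6]{ding2015} improved the exponent in the Gaussian concentration inequality when $\alpha$ is bounded away from zero. Their Question~1.7 asks whether upper deviations of order $\sqrt{\log N}$ are governed by the variance proxy $1-\alpha^2$, as they are for equicorrelated fields. \citet{ychen2026} answered it affirmatively by means of Ehrhard's inequality. The corresponding variance bound,
\begin{equation}
\label{eq:first}
v\le1-\alpha^2,
\end{equation}
is a quick consequence of a theorem of \citet{wkchen2023}, although we have not seen it stated. By that theorem, $\lambda\mapsto\lambda^{-1}\log\E(e^{\lambda M})$ is convex. Its tangent at zero gives $m+\lambda v/2\le\lambda^{-1}\log N+\lambda/2$ for all $\lambda>0$, which is \eqref{eq:first}. We therefore take \eqref{eq:first} as the bound to beat. It has two shortcomings. Its right-hand side is never of smaller order than $\log\log N/\log N$, whereas $v$ is of order $1/\log N$ under independence. Further, it takes no account of symmetry or of $s^2$.

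Our first main result, Theorem~\ref{thm:general}, removes the factor $\log\log N$. It replaces $2\log N$ by a quantity within a bounded distance of the squared expected maximum of $N$ independent variables. The idea is to outsource the maximum itself instead of the average. What remains is no longer Gaussian, but it is a family of martingales with deterministic maximum, to which the reflection principle applies.

Our second main result, Theorem~\ref{thm:homog}, improves \eqref{eq:MS} and \eqref{eq:first} at leading order for homogeneous fields. The construction in Theorem~\ref{thm:region} shows that no further improvement at that order is possible, even among assignment fields. The limiting cases are Euclidean matching problems in dimension proportional to $\log n$. For these the inequality is tight, and this yields a limit distribution for the empirical Wasserstein distance (Corollary~\ref{cor:wass}), a topic raised at the end of \citet{mordant2021}. A second construction, from linear codes, identifies the best rate for $\var(M_n)$ that the route through extremality can give (Proposition~\ref{prop:barrier}).

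Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} describes what remains open.

\section{Main results}
\label{sec:main}

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and survival function. Let $\mu_N$ and $v_N$ be the mean and the variance of the maximum of $N$ independent standard Gaussian variables. Put
\[
b_N=\int_0^\infty\min\{1,2N\bar\Phi(z)\}\,dz .
\]
With $\gamma$ denoting Euler's constant, we will see that, as $N\to\infty$,
\begin{equation}
\label{eq:bN}
b_N^2=\mu_N^2+2(1+\log2-\gamma)+o(1)=2\log N-\log\log N+O(1).
\end{equation}

\begin{thm}
\label{thm:general}
Every standard field of $N$ variables satisfies
\[
m^2\le(1-v)\,b_N^2 .
\]
\end{thm}

Compared with \eqref{eq:MS}, the assumption on the row sums is gone, $s^2$ is replaced by $v$, and $2\log N$ by $b_N^2$. Equicorrelated fields show that little room is left.

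\begin{cor}
\label{cor:general}
For $\rho\in[0,1]$, let $V_N(\rho)$ be the supremum of $v$ over all standard fields of $N$ variables with $m=\sqrt{1-\rho}\,\mu_N$. There is a universal $N_0$ such that, for all $N\ge N_0$ and all $\rho\in[0,1]$,
\[
\rho+0.82\,\frac{1-\rho}{\log N}\le V_N(\rho)\le\rho+1.12\,\frac{1-\rho}{\log N}.
\]
\end{cor}

The corollary covers nearly all possible means, since $m\le\sqrt{N/(N-1)}\,\mu_N$ by \citet{mulgund2026}. Theorem~\ref{thm:general} also shows that $m\ge\mu_N-O(1/\sqrt{\log N})$ forces $v=O(1/\log N)$, the order under independence, whatever the correlations.

The result for homogeneous fields rests on an inequality for the stability of the maximizer. Let $g'$ be an independent copy of $g$. For $t\in[0,1]$, let $U$ and $U_t$ be indices that maximize $g$ and $tg+\sqrt{1-t^2}\,g'$, respectively, and define the overlap
\[
q(t)=\E\bigl(r(U,U_t)\bigr).
\]

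\begin{prop}
\label{prop:overlap}
Every standard field of $N$ variables with $m>0$ satisfies
\[
\int_0^1\frac{dt}{1-q(t)}\le\frac{2\log N}{m^2}.
\]
\end{prop}

Since $v=\int_0^1q(t)\,dt$ \citep[Lemma~3.1]{chatterjee2008}, inequality \eqref{eq:first} says that the arithmetic mean of $1-q$ is at least $\alpha^2$. The proposition says that even the harmonic mean is. To exploit the difference, define
\[
\psi(\tau)=\left(\int_0^1\frac{dt}{1-\tau t}\right)^{-1}=\frac{\tau}{-\log(1-\tau)},\qquad 0<\tau<1,
\]
with $\psi(0)=1$ and $\psi(1)=0$. This function is continuous and strictly decreasing on $[0,1]$. By Jensen's inequality, $\psi(\tau)<1-\tau/2$ for $\tau>0$.

\begin{thm}
\label{thm:homog}
For a homogeneous standard field with $s^2<1$, the number $\tau=2(v-s^2)/(1-s^2)$ belongs to $[0,1]$ and
\[
m^2\le2(1-s^2)\,\psi(\tau)\log N .
\]
\end{thm}

Bounding $\psi(\tau)$ by $1$ gives back \eqref{eq:MS}, and bounding it by $1-\tau/2$ gives back \eqref{eq:first}. Equivalently, the triple $(s^2,v,\alpha^2)$ of every homogeneous standard field lies in the compact set
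\[
\Delta=\Bigl\{\bigl(\sigma,\ \sigma+(1-\sigma)\tau/2,\ \theta(1-\sigma)\psi(\tau)\bigr) : \sigma,\tau,\theta\in[0,1]\Bigr\}.
\]
No smaller closed set will do.

\begin{thm}
\label{thm:region}
For every point of $\Delta$ there is a sequence of assignment fields, indexed by $\Sn$ for $n\ge2$, whose triples $(s^2,v,\alpha^2)$ converge to that point.
\end{thm}

In Theorem~\ref{thm:homog}, homogeneity cannot be weakened to constant row sums. Fix a rational $\rho\in(0,1)$ and let $k\to\infty$ in such a way that $b=1+(k-1)\rho$ is an integer. Take $k$ variables with common correlation $\rho$, and add $\lceil\log k\rceil$ further independent variables, each repeated $b$ times. All row sums equal $b$, while $s^2\to0$ and $\log N\sim\log k$. By Gaussian concentration, the added variables change the maximum by $o(1)$ in $L_2$. The triple thus tends to $(0,\rho,1-\rho)$, which is outside $\Delta$.

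We now return to the classical assignment field. Put $\delta_n=\log\log n/(2\log n)$.

\begin{prop}
\label{prop:barrier}
Uniformly over all standard fields with at most $n!$ variables and with $m\ge\E(M_n)$, we have $v\le(1+o(1))\delta_n$ as $n\to\infty$. For all large $n$, there is such a field which is homogeneous, has $s^2=1/n$, and satisfies $v=(1+o(1))\delta_n$.
\end{prop}

The rate $\delta_n$ is a limit of the method and not the true order of $\var(M_n)$. Each partial derivative of $M_n$ with respect to a cost is $n^{-1/2}$ times the indicator of an event of probability $1/n$, so Talagrand's $L_1$--$L_2$ inequality \citep[Chapter~5]{chatterjee2014} gives $\var(M_n)=O(1/\log n)$. By the proposition, an argument from extremality must miss this bound by a factor of order $\log\log n$, even if it uses homogeneity and the value of $s^2$.

Finally, the tightness of Theorem~\ref{thm:homog} determines the fluctuations of Euclidean matching in logarithmic dimension.

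\begin{cor}
\label{cor:wass}
Let $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ be independent standard Gaussian vectors in $\R^d$, where $d/\log n\to\kappa\in(0,\infty)$. Put $\tau=1-e^{-2/\kappa}$ and
\[
W_n^2=\min_{u\in\Sn}\frac1n\sum_{i=1}^n|X_i-Y_{u(i)}|^2 .
\]
Then $\E(W_n^2)/d\to2(1-\sqrt\tau)$, and $\sqrt{n/d}\,\bigl(W_n^2-\E(W_n^2)\bigr)$ converges in distribution to a centered Gaussian variable with variance $4(1-\sqrt\tau)^2$.
\end{cor}

In fixed dimension, the central limit theorem of \citet{delbarrio2019} has a degenerate limit when the two samples have the same law. This agrees with the boundary case $\kappa\to0$.

\section{Proofs}
\label{sec:proofs}

Write $g_u=\ip{x_u}{Z}$, where the $x_u$ are unit vectors in some $\R^D$ and $Z$ is standard Gaussian. Deleting repeated vectors leaves $M$ and $q$ unchanged and does not increase $N$ or $b_N$. In a homogeneous field, the group acts transitively on the classes of equal vectors, so these classes have the same size and the deletion preserves both homogeneity and $s^2$. If only one vector remains, then $m=0$ and $v=s^2=1$, and there is nothing to prove. When proving the inequalities, we therefore assume that the $x_u$ are distinct and that $N\ge2$. Then $m>0$, the maximizer $U$ is almost surely unique, and every index is the maximizer with positive probability.

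Take $Z=B_1$, where $B$ is a standard Brownian motion in $\R^D$ with filtration $(\mathcal F_t)$, and put $y_t=\E(x_U\mid\mathcal F_t)$. The following facts are standard.

\begin{lem}
\label{lem:basic}
With this notation:
\begin{enumerate}[(i)]
\item $M=m+\int_0^1\ip{y_t}{dB_t}$.
\item $q(t)=\E|y_t|^2=1-\E|x_U-y_t|^2$ and $v=\int_0^1q(t)\,dt$.
\item The function $q$ is continuous, non-decreasing and convex, with $q(0)<1=q(1)$. If the field is homogeneous, then $q(0)=s^2$.
\item $v\ge q(0)+m^2/(2D)$.
\end{enumerate}
\end{lem}

\begin{proof}
As a function of $Z$, the maximum is Lipschitz with gradient $x_U$ almost everywhere, so (i) is the Clark--Ocone formula. Two copies of $B_1$ that are conditionally independent given $\mathcal F_t$ have correlation $t$, whence $q(t)=\E|y_t|^2$. The rest of (ii) follows from $|x_U|=1$ and It\^o's isometry.

The Hermite expansion of $x_U$ gives $q(t)=\sum_{k\ge0}q_kt^k$ with $q_k\ge0$ and $\sum_kq_k=1$. Here $q_0=|\E(x_U)|^2<1$, as $x_U$ is not constant. In a homogeneous field $U$ is uniform, so $q_0=|N^{-1}\sum_ux_u|^2=s^2$. This proves (iii).

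Gaussian integration by parts gives $\E(MZ)=\E(x_U)$ and $\E\bigl(M(|Z|^2-D)\bigr)=\E\ip{x_U}{Z}=m$. The coordinates of $Z$ and the variable $(|Z|^2-D)/\sqrt{2D}$ are centered and orthonormal. Bessel's inequality yields (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:basic}(i), we can decompose the field as
\[
g_u=(M-m)+h_u,\qquad h_u=\int_0^1\ip{x_u-y_t}{dB_t}.
\]
On the event $\{U=u\}$ we have $h_u=m$. The variable $h_u$ is the terminal value of a continuous martingale with total quadratic variation
\[
Q_u=\int_0^1|x_u-y_t|^2\,dt .
\]
By Lemma~\ref{lem:basic}(ii), $\E(Q_U)=1-v$.

Fix $u$. By the Dambis--Dubins--Schwarz theorem \citep[Chapter~V]{revuz1999}, there is a standard real Brownian motion $\beta_u$, possibly on an enlarged probability space, such that $h_u=\beta_u(Q_u)$. On the event $\{U=u,\ Q_u\le a\}$, this Brownian motion reaches the level $m$ by time $a$. The reflection principle and a sum over $u$ give
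\[
\prob(Q_U\le a)\le2N\bar\Phi(m/\sqrt a),\qquad a>0.
\]
Hence $Q_U>0$ almost surely and $\prob(m/\sqrt{Q_U}\ge z)\le\min\{1,2N\bar\Phi(z)\}$ for all $z>0$. Integrating over $z$ and applying Jensen's inequality, we obtain
\[
\frac m{\sqrt{1-v}}=\frac m{\sqrt{\E(Q_U)}}\le\E\left(\frac m{\sqrt{Q_U}}\right)\le b_N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:bN} and Corollary~\ref{cor:general}]
Define $a_N$ by $N\bar\Phi(a_N)=1$. The Gumbel limit for independent Gaussian variables holds with convergence of moments \citep[Sections~1.5 and~2.1]{resnick1987}, so
\begin{equation}
\label{eq:evt}
a_N^2=2\log N-\log\log N-\log(4\pi)+o(1),\qquad
\mu_N^2=a_N^2+2\gamma+o(1),\qquad
v_N\log N\to\pi^2/12 .
\end{equation}
With $z=a_{2N}$, we have
\[
b_N=z+2N\bigl(\varphi(z)-z\bar\Phi(z)\bigr)=\varphi(z)/\bar\Phi(z)=z+z^{-1}+O(z^{-3}).
\]
Thus $b_N^2=a_N^2+2\log2+2+o(1)$, which gives \eqref{eq:bN}.

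If $m^2=(1-\rho)\mu_N^2$, then Theorem~\ref{thm:general} reads $v\le\rho+(1-\rho)(1-\mu_N^2/b_N^2)$. By \eqref{eq:bN},
\[
(1-\mu_N^2/b_N^2)\log N\to1+\log2-\gamma=1.1159\ldots
\]
For the lower bound, take $g_u=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_u$ with independent standard Gaussian variables $\zeta_0,\ldots,\zeta_N$. This field has the required mean and $v=\rho+(1-\rho)v_N$. Since $\pi^2/12=0.8224\ldots$, the claim follows.
\end{proof}

The next proof refines the information bound of \citet{russo2020}, according to which $m^2/2$ is at most the entropy of $U$. We follow that entropy along the Brownian path, a technique familiar from \citet{lehec2013}, and apply a Cram\'er--Rao inequality at each time.

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
For $t<1$, let $p_u(t,z)$ be the probability that $u$ maximizes $w\mapsto\ip{x_w}{z+\sqrt{1-t}\,Z}$. These functions are smooth and positive, and $p_u(t,B_t)=\prob(U=u\mid\mathcal F_t)$ is a martingale. Below, $p_u$ and its spatial gradient $\nabla p_u$ are evaluated at $(t,B_t)$. Put
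\[
I(t)=\E\sum_{u\in[N]}\frac{|\nabla p_u|^2}{p_u}.
\]
By It\^o's formula, $\sum_up_u\log p_u$ is the sum of a local martingale and an increasing process with derivative $\frac12\sum_u|\nabla p_u|^2/p_u$. Since it takes values in $[-\log N,0]$, localization and monotone convergence give
\begin{equation}
\label{eq:entropy}
\int_0^1I(t)\,dt\le2\log N .
\end{equation}

Let $0<t<1$. Gaussian integration by parts and the identity $\E(B_t\mid B_1)=tB_1$ yield
\[
\E(\nabla p_u)=t^{-1}\E(B_t\,p_u)=t^{-1}\E\bigl(B_t\mathbf 1_{\{U=u\}}\bigr)=\E\bigl(B_1\mathbf 1_{\{U=u\}}\bigr).
\]
Therefore $\E\sum_u\ip{x_u}{\nabla p_u}=m$. Since $\sum_u\nabla p_u=0$, we may subtract $y_t$ from every $x_u$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(ii),
\[
m^2=\Bigl(\E\sum_u\ip{x_u-y_t}{\nabla p_u}\Bigr)^2
\le I(t)\,\E\sum_up_u|x_u-y_t|^2=I(t)\bigl(1-q(t)\bigr).
\]
Divide by $1-q(t)$, which is positive by Lemma~\ref{lem:basic}(iii), then integrate and use \eqref{eq:entropy}.
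\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
By Lemma~\ref{lem:basic}(iii), $s^2\le q(t)\le s^2+(1-s^2)t$. Integration shows that $0\le\tau\le1$. The affine function $\ell(t)=s^2+(1-s^2)\tau t$ has the same value at zero and the same integral as $q$. Since $q-\ell$ is convex, there is $t_0\in(0,1)$ such that $q\le\ell$ on $[0,t_0]$ and $q\ge\ell$ on $[t_0,1]$. For $t<1$, the convexity of $x\mapsto1/(1-x)$ and then the monotonicity of $\ell$ give
\[
\frac1{1-q(t)}
\ge\frac1{1-\ell(t)}+\frac{q(t)-\ell(t)}{(1-\ell(t))^2}
\ge\frac1{1-\ell(t)}+\frac{q(t)-\ell(t)}{(1-\ell(t_0))^2}.
\]
The last term integrates to zero. By Proposition~\ref{prop:overlap},
\[
\frac{2\log N}{m^2}\ge\int_0^1\frac{dt}{(1-s^2)(1-\tau t)}=\frac1{(1-s^2)\psi(\tau)}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:homog} and Lemma~\ref{lem:basic}(iv) bound the variance from opposite sides. Together they imply $m^2/D\le1-N^{-2/D}$, which is the rate--distortion bound of \citet{shannon1959} for a Gaussian source. When that bound is nearly attained, the two variance bounds meet. In the examples it will thus suffice to bound the mean from below.

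\begin{lem}
\label{lem:squeeze}
Let $\tau_0\in(0,1)$. Consider a sequence of homogeneous standard fields, each given by unit vectors in $\R^D$ of which at most $K$ are distinct, where $D$ and $K$ vary along the sequence. Suppose that $\limsup 2D^{-1}\log K\le-\log(1-\tau_0)$. Then $\limsup m^2/D\le\tau_0$. If in addition $\liminf m^2/D\ge\tau_0$, then $s^2\to0$ and $v\to\tau_0/2$.
\end{lem}

\begin{proof}
Suppose first that $\liminf m^2/D\ge\tau_0$. Eventually $m>0$ and thus $s^2<1$. Let $\tau$ be as in Theorem~\ref{thm:homog} and put $\omega=m^2/\{D(1-s^2)\}$. Lemma~\ref{lem:basic}(iv) and Theorem~\ref{thm:homog}, applied after deleting repeated vectors, give
\[
\frac{m^2}D\le\omega\le\tau\qquad\text{and}\qquad
\omega\le\frac{2\log K}D\,\psi(\tau)\le\left(\frac{\tau_0}{\psi(\tau_0)}+o(1)\right)\psi(\tau).
\]
As $\liminf\omega\ge\tau_0$, the second chain forces $\liminf\psi(\tau)\ge\psi(\tau_0)$, that is, $\limsup\tau\le\tau_0$. By the first chain, $m^2/D$, $\omega$ and $\tau$ all tend to $\tau_0$. Hence $s^2\to0$ and $v=s^2+(1-s^2)\tau/2\to\tau_0/2$. The same argument rules out any subsequence along which $\liminf m^2/D>\tau_0$, which proves the first claim.
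\end{proof}

The lower bound on the mean is a matching version of Shannon's random coding argument.

\begin{lem}
\label{lem:match}
Let $\theta\in(0,1]$ and $k=\lceil n^\theta\rceil$, and suppose that $d/\log k\to\kappa\in(0,\infty)$. Let $\xi_1,\ldots,\xi_n,\eta_1,\ldots,\eta_k$ be independent and uniform on the unit sphere of $\R^d$, and extend $(\eta_j)$ periodically to $j\in[n]$. Then
\[
\liminf_{n\to\infty}\E\left(\max_{u\in\Sn}\frac1n\sum_{i=1}^n\ip{\xi_i}{\eta_{u(i)}}\right)\ge\sqrt{1-e^{-2/\kappa}}.
\]
\end{lem}

\begin{proof}
Fix $\rho>0$ with $\rho^2<1-e^{-2/\kappa}$ and put $p=\prob(\ip{\xi_1}{\eta_1}\ge\rho)$. The inner product has density proportional to $(1-x^2)^{(d-3)/2}$, so $p=(1-\rho^2)^{d/2}e^{o(d)}$. It follows that $kp\ge n^a$ for some $a>0$ and all large $n$.

Form a bipartite graph by joining row $i$ to column $j$ if $\ip{\xi_i}{\eta_j}\ge\rho$. The degree of a column is binomial with parameters $n$ and $p$. The number of neighbors of a row among the first $k$ columns is binomial with parameters $k$ and $p$. Each of these $k$ columns occurs $(1+o(1))n/k$ times, uniformly, and exactly once if $\theta=1$. By Chernoff's inequality and a union bound, with probability tending to one all $2n$ degrees are $(1+o(1))np$, uniformly.

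By K\H{o}nig's edge-coloring theorem, the edges of a bipartite graph can be split into as many matchings as its maximal degree. On the event above, one of these matchings has $(1-o(1))n$ edges. Any permutation that extends it has average inner product at least $\rho-o(1)$. Off that event, the average is at least $-1$. Take expectations and let $\rho^2$ increase to $1-e^{-2/\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
The set of attainable limits is closed, so we may assume that $0<\tau<1$ and $0<\theta\le1$. We may also assume that $\sigma=0$. Indeed, replace $c(i,j)$ by $\sqrt\sigma\,\zeta_i+\sqrt{1-\sigma}\,c(i,j)$, with new independent standard Gaussian variables $\zeta_i$. This gives another assignment field, whose triple is
\[
\bigl(\sigma+(1-\sigma)s^2,\ \sigma+(1-\sigma)v,\ (1-\sigma)\alpha^2\bigr).
\]

Put $\kappa=-2/\log(1-\tau)$, $k=\lceil n^\theta\rceil$, $d=\lceil\kappa\log k\rceil$ and $D=nd$. Let $X_1,\ldots,X_n$ be independent standard Gaussian vectors in $\R^d$. For a fixed $k$-periodic sequence $\eta=(\eta_j)_{j\in[n]}$ of unit vectors, consider the costs
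\[
c(i,j)=\ip{X_i}{\eta_j}.
\]
The associated assignment field is given by the unit vectors $x_u=n^{-1/2}(\eta_{u(1)},\ldots,\eta_{u(n)})\in\R^D$. At most $K=k^n$ of them are distinct, and $2D^{-1}\log K\to-\log(1-\tau)$.

Let $m(\eta)$ be the expected maximum of this field. Draw $\eta$ at random as in Lemma~\ref{lem:match} and put $\xi_i=X_i/|X_i|$. A permutation that is optimal in that lemma can be chosen independently of the norms $|X_i|$. Evaluating the field at this permutation gives
\[
\E\bigl(m(\eta)\bigr)\ge\sqrt n\,\E|X_1|\,\bigl(\sqrt\tau-o(1)\bigr)=\sqrt D\,\bigl(\sqrt\tau-o(1)\bigr).
\]
For each $n$, fix an $\eta$ for which $m(\eta)$ is at least its average. Lemma~\ref{lem:squeeze} gives $s^2\to0$, $v\to\tau/2$ and $m^2/D\to\tau$. Finally,
\[
\alpha^2=\frac{m^2}{2\log(n!)}\sim\frac{\tau d}{2\log n}\to\frac{\tau\kappa\theta}2=\theta\psi(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
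\emph{Upper bound.} The greedy algorithm in the proof of Theorem~2.3 of \citet{mordant2021} and a comparison with the row maxima give
\[
\frac1{\sqrt n}\sum_{i=1}^n\mu_i\le\E(M_n)\le\sqrt n\,\mu_n .
\]
For $n/\log n\le i\le n$, \eqref{eq:evt} implies that $\mu_n-\mu_i\le(\mu_n^2-\mu_i^2)/\mu_n\le\{2\log(n/i)+O(1)\}/\mu_n$. For smaller $i$, use $\mu_n-\mu_i\le\mu_n$. As $\sum_{i\le n}\log(n/i)\le n$, we find $\sum_{i\le n}(\mu_n-\mu_i)=O(n/\mu_n)$. Hence $(\E M_n)^2=n\{\mu_n^2+O(1)\}$ and
\begin{equation}
\label{eq:Mn}
\frac{(\E M_n)^2}{2\log(n!)}=1-\delta_n+O(1/\log n).
\end{equation}
The first claim follows from Theorem~\ref{thm:general}, since $b_N^2\le b_{n!}^2\le2\log(n!)$ for $N\le n!$ and large $n$.

\emph{Construction.} Fix $\epsilon\in(0,1)$ and let $\beta=\sqrt{2(1-\epsilon)\delta_n}$. For a standard Gaussian variable $\zeta$, put
\[
A=\E\bigl(\zeta\tanh(\beta\zeta)\bigr)=\beta-\beta^3+O(\beta^5),\qquad
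H=\beta A-\E\log\cosh(\beta\zeta)=\tfrac12\beta^2-\tfrac34\beta^4+O(\beta^6).
\]
Let $k=\lfloor\log_2(n!)\rfloor$, $L=k\log2$ and $D=\lfloor(1-\beta^4)L/H\rfloor$. Both $L$ and $D$ are $n^{1+o(1)}$, while $\beta=n^{-o(1)}$. For a $D\times k$ matrix $G$ over $\mathbb F_2$, define the unit vectors
\[
x_u=D^{-1/2}\bigl((-1)^{(Gu)_i}\bigr)_{i\in[D]},\qquad u\in\mathbb F_2^k .
\]
The corresponding field has $2^k\le n!$ variables. It is homogeneous, since $\ip{x_u}{x_w}$ depends on $u-w$ only. If no row of $G$ vanishes, then $\sum_ux_u=0$ and so $s^2=0$.

We show that some $G$ gives a large mean. For $e\in\{-1,1\}^D$, put $T=\ip eZ$ and $\Lambda=\sum_i\log\cosh(\beta Z_i)$. Given $Z$, let $P_Z$ be the law of $e$ with density $\exp(\beta T-\Lambda)$ with respect to the uniform law. If $Z$ is standard Gaussian and $e$ is drawn from $P_Z$, then $T$ and $\beta T-\Lambda$ are sums of $D$ independent terms with bounded variances, and their means are $DA$ and $DH$. By Chebyshev's inequality, the event
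\[
\bigl\{T\ge DA-D^{2/3},\ \beta T-\Lambda\le DH+D^{2/3}\bigr\}
\]
has probability tending to one. It therefore has $P_Z$-probability at least $1/2$ for all $Z$ in a set of probability tending to one. For such $Z$, the proportion $\pi(Z)$ of sign vectors with $T\ge DA-D^{2/3}$ is at least $\frac12\exp(-DH-D^{2/3})$, so that
\[
(2^k-1)\,\pi(Z)\ge\tfrac14\exp\bigl(\beta^4L-D^{2/3}\bigr)\to\infty .
\]

Now draw $G$ uniformly and independently of $Z$. The vectors $Gu$ with $u\ne0$ are uniform and pairwise independent. Apply Chebyshev's inequality, given $Z$, to the number of $u\ne0$ with $\ip{x_u}Z\ge\sqrt D\,A-D^{1/6}$. It shows that $M\ge\sqrt D\,A-D^{1/6}$ with probability tending to one. The probability that $G$ has a vanishing row is at most $D2^{-k}\to0$. For large $n$ we can thus fix a matrix $G$ without vanishing rows for which $\prob(M\ge\sqrt D\,A-D^{1/6})\ge1/2$. As $v\le1$, this implies $m\ge\sqrt D\,A-D^{1/6}-2$. Consequently, using Lemma~\ref{lem:basic}(iv) for the variance,
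\[
m^2\ge DA^2\bigl(1-O(\beta^4)\bigr)=2\log(n!)\bigl(1-\tfrac12\beta^2+O(\beta^4)\bigr),
\qquad
v\ge\frac{m^2}{2D}\ge\bigl(1-o(1)\bigr)\tfrac12\beta^2 .
\]

Finally, replace $g_u$ by $n^{-1/2}\zeta+\sqrt{1-1/n}\,g_u$, with $\zeta$ independent of $Z$. The new field is homogeneous with $s^2=1/n$, and it satisfies
\[
\frac{m^2}{2\log(n!)}\ge1-(1-\epsilon+o(1))\delta_n,\qquad v\ge(1-\epsilon-o(1))\delta_n .
\]
By \eqref{eq:Mn}, $m\ge\E(M_n)$ for large $n$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
View $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$ as vectors in $\R^D$, with $D=nd$, and put
\[
\Gamma=\frac1{|X|\,|Y|}\max_{u\in\Sn}\sum_{i=1}^n\ip{X_i}{Y_{u(i)}}.
\]
Since $\Gamma$ depends only on the directions of $X$ and $Y$, the variables $\Gamma$, $|X|$ and $|Y|$ are independent. We claim that
\begin{equation}
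\label{eq:Gamma}
\E(\Gamma)\to\sqrt\tau\qquad\text{and}\qquad D\var(\Gamma)\to0 .
\end{equation}

Apply Lemma~\ref{lem:match} with $\theta=1$ to the vectors $X_i/|X_i|$ and $Y_j/|Y_j|$. The resulting permutation is independent of the norms $|X_i|$ and $|Y_j|$, so
\[
(\E|X|)^2\,\E(\Gamma)\ge n\,(\E|X_1|)^2\bigl(\sqrt\tau-o(1)\bigr).
\]
Hence $\liminf\E(\Gamma)\ge\sqrt\tau$.

Given $Y$, the variable $|X|\,\Gamma$ is the maximum of the homogeneous standard field with vectors $x_u=(Y_{u(1)},\ldots,Y_{u(n)})/|Y|$. Its conditional mean and variance are
\begin{equation}
\label{eq:cond}
m(Y)=\E|X|\,\E(\Gamma\mid Y),\qquad
v(Y)=D\var(\Gamma\mid Y)+\var(|X|)\,\E(\Gamma\mid Y)^2 .
\end{equation}
We have $2D^{-1}\log(n!)\to-\log(1-\tau)$, so Lemma~\ref{lem:squeeze} applies along every deterministic sequence of non-zero values of $Y$. By its first part, $\E(\Gamma\mid Y)\le\sqrt\tau+o(1)$ uniformly in $Y$. Together with the lower bound on $\E(\Gamma)$, this shows that $\E(\Gamma\mid Y)\to\sqrt\tau$ in $L_1$. By its second part, $v(Y)\to\tau/2$ in probability. Since $\var(|X|)\to1/2$, equation \eqref{eq:cond} gives $D\var(\Gamma\mid Y)\to0$ in probability. The convergence also holds in mean, because $D\var(\Gamma\mid Y)\le v(Y)\le1$. The Efron--Stein inequality for the two blocks $X$ and $Y$ gives, by symmetry, $\var(\Gamma)\le2\E\var(\Gamma\mid Y)$. This proves \eqref{eq:Gamma}.

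With $\bar\Gamma=\E(\Gamma)$, we can write
\[
nW_n^2=(1-\bar\Gamma)\bigl(|X|^2+|Y|^2\bigr)+\bar\Gamma\,\bigl(|X|-|Y|\bigr)^2-2|X|\,|Y|\,(\Gamma-\bar\Gamma).
\]
The second term is bounded in $L_2$ by Gaussian concentration. The third has second moment $4D^2\var(\Gamma)=o(D)$. In the first, $|X|^2+|Y|^2$ is chi-squared with mean $2D$ and variance $4D$. Both assertions now follow from \eqref{eq:Gamma} and the classical central limit theorem, since $n/\sqrt D=\sqrt{n/d}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

We have not closed the gap between the constants $\pi^2/12$ and $1+\log2-\gamma$ behind Corollary~\ref{cor:general}. It affects the leading order of $V_N(\rho)$ only when $\rho=O(1/\log N)$. The natural guess is that equicorrelated fields are exactly optimal, that is, that Theorem~\ref{thm:general} holds for every $N$ with $b_N^2$ replaced by $\mu_N^2/(1-v_N)$. To prove this along our lines, the union bound over the martingales $h_u$ would have to be replaced by an estimate that accounts for the competition between them.

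The Hermite expansion and Proposition~\ref{prop:overlap} give necessary conditions on the overlap function of a field with given $\alpha$. The boundary of $\Delta$ at $\theta=1$ corresponds to overlaps that are affine on $[0,1)$ in the limit. Which other functions can occur? An answer would give the optimal form of the implication from extremality to chaos in \citet[Theorem~1.10]{chatterjee2008}, at every noise level.

Finally, the fluctuations in Corollary~\ref{cor:wass} come entirely from the total norms of the two samples. The limiting variance vanishes as $\kappa\to0$, and our argument does not identify the scale of the fluctuations when $d=o(\log n)$.

\end{document}
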